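# Sort the Examples, Then Learn the Terms: Tight Bounds for Learning $k$-Term DNF with DNF Hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract.** In 1992, Blum and Rudich learned $k$-term DNF formulas on $n$ variables in time $\mathrm{poly}(n)\,2^{O(k)}$, using membership queries and equivalence queries whose hypotheses are DNF formulas. Their running time has since been improved, but only by giving up DNF hypotheses. We determine the complexity of the problem in their model, up to logarithmic factors in the exponent. We give a learner with DNF hypotheses that runs in time $\mathrm{poly}(n)\,2^{O(\sqrt k\log^4k)}$, and we prove an unconditional lower bound of $2^{\Omega(\sqrt k)}$. The learner builds on an idea from domain generalization: a union of conjunctions is easy to learn from datasets that each come from a single conjunction. We use queries to construct such datasets.

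## 1 Introduction

A list of rules, any one of which triggers a positive prediction, is a particularly simple kind of classifier. Such a list is a DNF formula. If the target is a short list of rules, one would like the learner to propose and return lists of rules too. Much of the difficulty is that a positive example does not say which rule it satisfies.

Blum and Rudich (1995) showed that a learner with membership and equivalence queries can overcome this in time $\mathrm{poly}(n)\,2^{O(k)}$, where $k$ is the number of terms. This is polynomial for $k=O(\log n)$, and handling $\omega(\log n)$ terms became a well-known open problem. Alman, Nadimpalli, Patel and Servedio (2025) reached time $\mathrm{poly}(n)\,2^{\tilde O(\sqrt k)}$ using threshold functions as hypotheses. In the original model, with DNF hypotheses, the problem has to our knowledge remained open.

Our starting point is the work of Garg, Kalai, Ligett and Wu (2020) on domain generalization. They learn decision trees under the assumption that examples arrive in datasets, each drawn from one leaf. Their algorithm outputs the OR of the largest consistent conjunctions of the positive datasets. These conjunctions have no false positives. Their false negatives are due to superfluous literals, which further examples remove.

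Here the examples are chosen by an adversary and are not grouped. We form two levels of datasets from them. At the first level, we split the cube into $2^{\tilde O(\sqrt k)}$ subcubes, called *domains*, and route the examples so that a domain eventually has a dataset of its own. At the second level, we use membership queries to narrow the superfluous literals of a term down to $O(k)$, however long the term is. A dataset of $O(\sqrt k)$ examples from that term then suffices, and we can afford to try all datasets of that size.

Our main result (Theorem 5) is the resulting learner, which runs in time $\mathrm{poly}(n)\,2^{O(\sqrt k\log^4k)}$. To show that the exponent is right, we also prove (Theorem 7) that every learner with DNF hypotheses needs $2^{\Omega(\sqrt k)}$ queries or hypotheses of that size. Thus polynomial time is achievable for $k=O(\log^2n/(\log\log n)^8)$ and impossible for $k=\omega(\log^2n)$.

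## 2 Related Work

The closest algorithms are those of Blum and Rudich (1995) and Alman et al. (2025). Both shorten terms by flipping bits of a positive example. The random-order sweep in Section 5 is the procedure of Alman et al., for which we give a short analysis with polynomial success probability. Appendix A adapts their use of stems and noise to find relevant variables. These tools leave $O(k)$ unknown literals per term. Alman et al. handle those with Chebyshev polynomials, which do not produce a DNF.

Without membership queries, polynomial-size DNF can be learned with DNF hypotheses in time $2^{\tilde O(\sqrt n)}$. This holds in the PAC model (Alekhnovich et al., 2008) and from equivalence queries alone, where it is optimal (Hellerstein et al., 2012). Threshold hypotheses allow time $2^{\tilde O(n^{1/3})}$ (Klivans and Servedio, 2004). With both kinds of queries, Hellerstein and Raghavan (2005) ruled out polynomial learning of $\log^{3+\epsilon}n$ terms when hypotheses may be no larger than the target.

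We borrow several other techniques:

- Branching on frequent variables comes from Bshouty (1996), and turning a low-rank tree into a decision list from Blum (1992).
- Routing by levels comes from online learning of decision lists (Helmbold, Sloan and Warmuth, 1990). Hellerstein et al. (2012) combine it with conjunction learning.
- Guessing a few examples that each eliminate many coordinates appears in Babai, Frankl and Simon (1986) and Diakonikolas, Kane and Ren (2025).
- Giving clauses private variables by Hall's theorem is classical (Tovey, 1984).

The main new steps are Lemma 2 and Theorem 4, which let these techniques work with $k$ in place of $n$.

## 3 Definitions

Logarithms are base 2. The target $f:\{0,1\}^n\to\{0,1\}$ is a fixed DNF with at most $k$ terms, none contradictory, and $k$ is known. We write $\mathrm{var}(T)$ for the variables of a term $T$, and $x^A$ for $x$ with the variables in $A$ flipped.

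Let $\mathrm{Sat}(x)$ be the set of terms of $f$ that $x$ satisfies, and let $\mathrm{Sens}(x)=\{v: f(x^{\{v\}})\ne f(x)\}$. Two facts are immediate:

- If $f(x)=1$, then $\mathrm{Sens}(x)\subseteq\mathrm{var}(T)$ for every $T\in\mathrm{Sat}(x)$.
- If $f(x)=0$, then $|\mathrm{Sens}(x)|\le k$, since each term accounts for at most one sensitive variable.

The *largest consistent conjunction* $\mathrm{lcc}(D)$ of a nonempty dataset $D$ consists of all literals true throughout $D$. We write $\mathrm{lcc}_U(D)$ for its literals on the variables in $U$.

A *membership query* returns $f(x)$. An *equivalence query* submits a DNF $h$, with any number of terms. The answer is "yes" if $h\equiv f$, and otherwise it is a point where they differ. This counterexample may depend on everything that has happened so far. A *DNF learner* uses these two queries and succeeds when it receives "yes".

In Sections 4 and 5 we assume that $n\le k^3$ and that $k$ exceeds a large absolute constant. For a large absolute constant $C$, put
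$$L=\lceil C\sqrt k\log^2k\rceil,\qquad r=\lceil C\sqrt k\log^3k\rceil,\qquad \Delta=\lceil10L\log k\rceil .$$
Then $k/L\le L\le k$.

## 4 Decomposition into Domains

A *restriction* $\rho$ fixes some variables and leaves the others *free*. A term is *dead* if $\rho$ falsifies one of its literals, and *alive* otherwise.

**Definition 1 (Regular restriction).** A restriction is *regular* if both of the following hold.

1. Every free variable occurs in at most $L$ alive terms.
2. There are a set $Q$ of free variables and an injective map $\kappa$ that assigns to each alive term meeting $Q$ one of its variables in $Q$. Moreover, every alive term has at most $L$ variables in
$$Y=\{\text{free variables outside }Q\}\cup\mathrm{im}\,\kappa .$$

The variable $\kappa(T)$ will act as a private switch for turning $T$ off.

**Lemma 2.** There are conjunctions $c_1,\dots,c_s$ of at most $r$ literals, with $c_s$ empty, and regular restrictions $\rho_1,\dots,\rho_s$ with the following property. The points whose first satisfied conjunction is $c_i$ are exactly the points that agree with $\rho_i$.

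These subcubes are the *domains*. They are used only in the analysis. They are nonempty, so the $c_i$ are distinct and $s\le(2n+1)^r$.

The difficulty in the proof is that fixing variables uses up private switches, which must then be replaced. We bound the total amount of replacement using weights.

**Proof.** We grow a decision tree. Along each path we maintain a set $Q$, initially containing all variables, which loses one variable at a time. For $v\in Q$ define
$$\mathrm{wt}(v)=\sum_{T:\,v\in\mathrm{var}(T)}\frac1{|\mathrm{var}(T)\cap Q|},$$
where the sum includes dead terms. A variable that leaves $Q$ keeps its last weight, so weights never decrease. A term contributes at most 1 in total to the members of $Q$. To the departed variables it contributes amounts $1/j$ for distinct $j\le n$. The total weight is therefore at most $K=k(2+\ln n)$.

Record the weight along $[0,K)$ in the order it is created, starting with the initial weights. An increase of $\mathrm{wt}(v)$ by $\delta$ appends a segment of length $\delta$ labeled $v$. A *block* is an interval $[j2^a\sqrt k,(j+1)2^a\sqrt k)$ with integers $a,j\ge0$. It is *complete* once it is fully labeled. For a complete block $I$, an alive term is *$I$-long* if its free variables label a part of $I$ of length more than $\sqrt k$.

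Let $\theta=1/(16\ln 2k)$. At each node, apply the following rules until we branch or none applies.

1. If some $v\in Q$ has weight above $\theta$, remove it from $Q$.
2. If a free variable occurs in more than $\sqrt k$ alive terms, branch on it.
3. If a complete block $I$ has $I$-long terms, branch on a free variable that occurs in at least a $\sqrt k/|I|$ fraction of them. One exists by averaging.

A variable we branch on leaves $Q$, if it is still there. One of its two values falsifies at least half of the terms in question that contain it. We *mark* that edge.

*Marked edges.* A path has at most $2\sqrt k$ marked edges from rule 2. Once $I$ is complete, the set of $I$-long terms can only shrink. Each marked edge due to $I$ multiplies its size by at most $1-\sqrt k/(2|I|)$, so there are at most $3(|I|/\sqrt k)\ln k$ such edges. The complete blocks have total length $O(K\log k)$. Hence a path has $O(\sqrt k\log^3k)\le r$ marked edges.

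Order the leaves depth first, following marked edges first. Let $\rho_i$ be the restriction at leaf $i$, and let $c_i$ be the conjunction of the marked edges above it. A point in leaf $i$ satisfies $c_i$. It violates each earlier $c_j$ at the node where the two paths separate. The last leaf has no marked edge.

*Regularity.* At a leaf, rule 2 gives condition 1. The labeled interval is a union of $O(\log k)$ complete blocks and a remainder shorter than $\sqrt k$. By rule 3, the free variables of each alive term have total weight at most some $\Lambda=\Theta(\sqrt k\log k)$. Free variables outside $Q$ have weight above $\theta$, so an alive term has at most $\Lambda/\theta$ of them.

Form $P\subseteq Q$ by including each $v$ independently with probability $\mathrm{wt}(v)/\theta\le1$. Take any $a$ alive terms that meet $Q$. Their variables in $Q$ have weight at least $a$, so in expectation at least $16a\ln2k$ of these variables lie in $P$. By a Chernoff bound, fewer than $a$ do so with probability at most $(2k)^{-2a}$. Summing over all families gives at most $\sum_{a\ge1}k^a(2k)^{-2a}\le1/3$.

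Also by a Chernoff bound, a given alive term has more than $2\Lambda/\theta$ variables in $P$ with probability at most $e^{-\Lambda/(3\theta)}\le(2k)^{-5}$. So some $P$ avoids all these events. Hall's theorem then gives $\kappa$ with image in $P$, and each alive term has at most $3\Lambda/\theta\le L$ variables in $Y$. ∎

## 5 Feature Selection Using Queries

Given a positive example, we want a set of variables that contains the free variables of one of its terms, and only $O(k)$ variables outside that term.

A *sweep* from a positive point $x$ goes through the variables in uniformly random order and flips each one if $f$ remains 1.

**Lemma 3.** Let $f(x)=1$. Let $N$ be a set of at most $k$ variables such that $x$ violates each term outside $\mathrm{Sat}(x)$ at some variable of $N$. With probability at least $1/(4k)$, the sweep visits a point $y$ that agrees with $x$ on $N$ and satisfies a term with at most $2k$ variables outside $\mathrm{Sens}(y)$. In particular, $\mathrm{Sat}(y)\subseteq\mathrm{Sat}(x)$. This lemma holds for every $n$.

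**Proof.** Generate the order by independent exponential clocks of rate 1, and put $t=(\ln2k)/k$. With probability at least $1/(2k)$, no clock in $N$ rings by time $t$. Condition on this. Up to time $t$, the current set $\mathrm{Sat}(y)$ consists of the terms of $\mathrm{Sat}(x)$ with no flipped variable. It only shrinks, and it is never empty.

Call $v\notin N$ *splitting* if it occurs in some but not all terms of $\mathrm{Sat}(y)$. A splitting variable is flipped when its clock rings, which removes the terms containing it. A variable that is splitting now was splitting at all earlier times, so its clock has not yet rung.

Stop when some $T\in\mathrm{Sat}(y)$ has at most $k$ splitting variables. Until then, each remaining term is removed at rate at least $k$. So we have not stopped by time $t$ with probability at most $ke^{-kt}=1/2$.

When we stop, consider a variable of $T$ that is neither splitting nor in $N$. It occurs in every term of $\mathrm{Sat}(y)$. Every other term is violated in $N$ or at a flipped variable. Hence this variable is sensitive. ∎

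The procedure **Probe**$(x)$ repeats the following steps $2^{O(\sqrt k\log k)}$ times and returns all the sets listed.

1. Sweep from $x$, and choose a visited point $y$ uniformly at random.
2. Form $\Gamma$ by including each variable outside $\mathrm{Sens}(y)$ independently with probability $p=(\ln4k)/L$.
3. For every set $E$ of at most $\Delta$ variables, list $E$. Also list $E\cup\mathrm{Sens}(w)\cup\mathrm{Sens}(z)$ for all $w,z$ within Hamming distance $\Delta$ of $y^\Gamma$.

**Theorem 4.** Let $f(x)=1$, and let $\rho$ be the restriction defining the domain of $x$. Probe$(x)$ runs in time $2^{O(\sqrt k\log^4k)}$. With probability at least $1-e^{-k}$, it lists a set $U$ such that, for some $T\in\mathrm{Sat}(x)$,
$$U\text{ contains all free variables of }T\qquad\text{and}\qquad|U\setminus\mathrm{var}(T)|\le5k.\tag{1}$$

A variable of $T$ can fail to be sensitive at a positive point because flipping it satisfies another term. But that same flip is then sensitive at a nearby negative point, unless the other term involves a variable on which the two points differ. The proof uses private switches to build such a pair of points.

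**Proof.** The running time follows from $(n+1)^{3\Delta}=2^{O(\sqrt k\log^4k)}$. It remains to show that one repetition succeeds with probability $2^{-O(\sqrt k\log k)}$.

Apply Lemma 3 with a set $N$ that contains, for each dead term, a fixed variable falsifying it. With probability at least $1/(4k(n+1))$, step 1 picks a point $y$ as in the lemma. Assume that it does. All terms of $\mathrm{Sat}(y)$ are satisfied by $x$, and so they are alive.

*Safe flips.* For each term $T'\notin\mathrm{Sat}(y)$, choose a *guard* $\gamma(T')$, a variable at which $y$ violates $T'$. For a dead term, choose a fixed variable. For an alive term, choose $\kappa(T')$ if it is defined and $y$ violates $T'$ there, and otherwise choose arbitrarily. Let $Z$ consist of $\mathrm{im}\,\kappa$ and the guards outside $Q$. Then $|Z|\le2k$, and the free variables of $Z$ lie in $Y$.

Draw an arc $\gamma(T')\to\kappa(T')$ whenever $\gamma(T')\in Q$ and $\gamma(T')\neq\kappa(T')$. In that case $y$ satisfies the literal of $T'$ at $\kappa(T')$. Each variable has at most one incoming arc, and variables outside $Z$ have none.

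For $v\notin Z$, let $\mathrm{tail}(v)$ be the set of other variables reachable from $v$. These sets are disjoint subsets of $\mathrm{im}\,\kappa$, so their sizes sum to at most $k$. Write $\mathrm{tail}(A)$ for their union over $v\in A$. For any $A\subseteq A'$ disjoint from $Z$,
$$\mathrm{Sat}\big(y^{A\cup\mathrm{tail}(A')}\big)\subseteq\mathrm{Sat}(y).\tag{2}$$
To see this, take $T'\notin\mathrm{Sat}(y)$. If $T'$ has no arc, its guard lies in $Z$ and has no incoming arc, so it is not flipped. If $T'$ has an arc and its guard is flipped, then $\kappa(T')$ is flipped too. In all cases $T'$ stays violated.

*Choosing the term.* Let $T\in\mathrm{Sat}(y)$ minimize $|\mathrm{var}(T)\setminus Z|$. Every term of $\mathrm{Sat}(y)$ contains $\mathrm{Sens}(y)$. Comparing $T$ with the term from Lemma 3 therefore gives
$$|\mathrm{var}(T)\setminus\mathrm{Sens}(y)|\le2k+|Z|\le4k.$$
Call $v\notin Z$ *bad* if its tail meets $\mathrm{var}(T)$. By regularity and disjointness of tails, at most $L$ variables are bad.

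Let $W$ consist of $\mathrm{var}(T)$, $Z$ and the bad variables. At most $7k$ of its members lie outside $\mathrm{Sens}(y)$. So $\Gamma$ misses $W$ with probability at least $(1-p)^{7k}=2^{-O(\sqrt k\log k)}$. Condition on this. Each of the following events then has probability at least $3/4$:

- $|\mathrm{tail}(\Gamma)|\le4pk$, by Markov's inequality.
- $\Gamma$ meets every term with at least $L$ variables outside $W$, by a union bound.

Assume both. Call the terms of $\mathrm{Sat}(y)$ that miss $\Gamma$ *survivors*. Every survivor $T'$ satisfies
$$|\mathrm{var}(T)\setminus(\mathrm{var}(T')\cup Z)|\le|\mathrm{var}(T')\setminus(\mathrm{var}(T)\cup Z)|<2L,\tag{3}$$
where the first inequality follows from the choice of $T$.

*A nearby negative point.* Let $H$ be the set of free variables of $T$ outside $Z$. At most $L$ free variables of $T$ lie in $Z$. If $|H|\le8L$, the set of free variables of $T$ is itself listed in step 3, and we are done.

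Otherwise, consider the variables of $H$ that are not bad and have tails of size at most $L$. There are at least $6L$ of them, and by (3) every survivor contains at least half. Greedy selection gives a set $J$ of at most $\log k+1$ of these variables that meets every survivor. Put
$$w_0=y^{\Gamma\cup\mathrm{tail}(\Gamma\cup J)},\qquad z=w_0^J.$$
By (2), $\mathrm{Sat}(w_0)$ consists of survivors, and it contains $T$. Also by (2), $f(z)=0$.

*A nearby positive point.* Start with $w=w_0$ and $F=J$. Throughout, $w$ and $z$ differ exactly on $F$. A term *shields* $j\in H\setminus F$ if $w$ violates it at $j$ and nowhere else.

While some unshielded $j\in H\setminus F$ occurs in at least half but not all terms of $\mathrm{Sat}(w)$, flip $j$ in $w$ and add it to $F$. Each step replaces $\mathrm{Sat}(w)$ by a nonempty subset of at most half the size. So at the end $|F|\le2\log k+1$, and $\mathrm{Sat}(w)$ still consists of survivors.

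Each $j\in H\setminus F$ now falls into at least one of four cases.

- It is shielded by a term that misses $F$. Then $z$ also violates that term only at $j$, so $j\in\mathrm{Sens}(z)$.
- It is shielded by a term that meets $F$. That term is alive, since $w$ violates every dead term at its fixed guard. Each term shields at most one variable, so regularity allows at most $L|F|$ such $j$.
- It is unshielded and occurs in all of $\mathrm{Sat}(w)$. Then $j\in\mathrm{Sens}(w)$.
- It occurs in fewer than half of the terms of $\mathrm{Sat}(w)$. By (3) and double counting, there are at most $4L$ such $j$.

Thus at most $5L+(L+1)|F|\le\Delta$ free variables of $T$ lie outside $\mathrm{Sens}(w)\cup\mathrm{Sens}(z)$. Let $E$ be the set of them. Both $w$ and $z$ are within distance $4pk+L|J|+|F|\le\Delta$ of $y^\Gamma$, so $U=E\cup\mathrm{Sens}(w)\cup\mathrm{Sens}(z)$ is listed.

Finally, $|\mathrm{Sens}(z)|\le k$, and $\mathrm{Sens}(w)$ lies inside a survivor. By (3), $|U\setminus\mathrm{var}(T)|\le k+2L+|Z|\le5k$. ∎

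## 6 A Multi-Dataset Learner for DNF

We first state the algorithm for $n\le k^3$. A *selector* is a conjunction of at most $r$ literals. Each selector $c$ has a *level*, initially 1. It also has a dataset $D_c$ and a list $\mathcal U_c$, both initially empty. Let $M=2k^3$, start with the empty DNF $h$, and repeat the following steps.

1. Submit $h$. Stop if the answer is "yes". Otherwise let $x$ be the counterexample.
2. If $f(x)=0$, delete from $h$ every term that $x$ satisfies, and return to step 1.
3. Choose a selector $c$ of lowest level among those that $x$ satisfies. Add $x$ to $D_c$, and add the output of Probe$(x)$ to $\mathcal U_c$.
4. For every $U\in\mathcal U_c$, every nonempty $B\subseteq D_c$ with $|B|\le1+5k/L$, and every set $E$ of at most $L$ variables, add to $h$ the term
$$\mathrm{lcc}(D_c)\wedge\mathrm{lcc}_{U\setminus E}(B).$$
5. If $|D_c|>M$, raise the level of $c$ by one, and empty $D_c$ and $\mathcal U_c$.

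In step 4, $D_c$ is meant to be a dataset from one domain, and $B$ a dataset from one term.

**Theorem 5.** For all $n$ and $k$, there is a randomized DNF learner for $k$-term DNF on $n$ variables with expected running time $\mathrm{poly}(n)\,2^{O(\sqrt k\log^4k)}$.

**Proof.** First suppose that $n\le k^3$, that $k$ is large, and that every call to Probe succeeds.

*A dataset from one domain stays small.* Suppose that all examples given to $c$ at its current level lie in the domain of one restriction $\rho$. We claim that there are at most $M$ of them.

For the analysis, we *register* terms of $f$ as these examples arrive. A registered term $T$ has a set $U_T\in\mathcal U_c$ satisfying (1), and a nonempty dataset $B_T\subseteq D_c$ whose points all satisfy $T$. An arriving example $x$ is of one of three kinds.

(a) It satisfies no registered term. Register the term $T$ and set $U_T$ supplied by Probe$(x)$, with $B_T=\{x\}$. This happens at most $k$ times.

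(b) It satisfies a registered $T$ and violates more than $L$ literals of $\mathrm{lcc}_{U_T}(B_T)$. Add $x$ to $B_T$, which removes those literals. They all lie on $U_T\setminus\mathrm{var}(T)$, so this happens at most $5k/L$ times per term. In particular, $|B_T|\le1+5k/L$.

(c) Otherwise, it satisfies a registered $T$ and violates $\mathrm{lcc}_{U_T}(B_T)$ on a set $E$ of at most $L$ variables. This set is disjoint from $\mathrm{var}(T)$. When $c$ received its previous example, step 4 added
$$\mathrm{lcc}(D_c)\wedge\mathrm{lcc}_{U_T\setminus E}(B_T)$$
to $h$. The first factor contains the literals of $\rho$, and hence the fixed literals of $T$. The second contains the free literals of $T$. So this conjunction implies $T$ and is never deleted. Since $h(x)=0$ and $x$ satisfies the second factor, $x$ violates the first. Adding $x$ therefore shortens $\mathrm{lcc}(D_c)$, which can happen at most $n$ times.

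The total is at most $k+5k^2/L+n\le M$, as claimed.

*The routing settles.* We show by induction that the selector $c_i$ of Lemma 2 never passes level $i$. Suppose that it receives $x$ while at level $i$. Then $x$ satisfies no selector of lower level. By induction, it satisfies none of $c_1,\dots,c_{i-1}$, so it lies in domain $i$. The dataset of $c_i$ was empty on reaching level $i$, so by the claim its size never exceeds $M$ there.

Since $c_s$ is the empty conjunction, every positive counterexample goes to a selector of level at most $s$. The number of positive counterexamples is thus at most
$$(2n+1)^r\,s\,(M+1)=2^{O(\sqrt k\log^4k)}.$$
Each adds $2^{O(\sqrt k\log^4k)}$ terms to $h$, and each negative counterexample deletes at least one. This gives the time bound. By a union bound over the calls to Probe, it fails with probability at most $2^{-k/2}$.

*General $n$.* Replace $k$ by the maximum of $k$, $\lceil(\log n)^{3/2}\rceil$ and a large constant. This changes the claimed bound by at most a $\mathrm{poly}(n)$ factor. Lemma 6 below then gives a learner that finishes within the bound with probability at least $2/3$. Restarting it whenever it exceeds the bound gives the expected running time. ∎

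**Lemma 6.** Let $k\ge(\log n)^{3/2}$ be large. Suppose that a DNF learner learns $k$-term DNF on at most $k^3$ variables in time $t=2^{o(k)}$, except with probability $2^{-k/2}$. Then there is a DNF learner for $k$-term DNF on $n$ variables that succeeds in time $\mathrm{poly}(n,k,t)$ with probability at least $2/3$.

Appendix A contains the proof.

Equivalence queries can be simulated with random examples (Angluin, 1988). So Theorem 5 also gives a distribution-free PAC learner that uses membership queries and outputs a DNF. For error $\epsilon$ and failure probability $\delta$, it runs in time $\mathrm{poly}(n,1/\epsilon,\log(1/\delta))\,2^{O(\sqrt k\log^4k)}$.

## 7 Optimality of the Exponent

The following bound holds even with unlimited computation.

**Theorem 7.** There is a constant $\alpha>0$ such that the following holds for all large $k$ and all $n\ge k$. Suppose that a randomized DNF learner makes at most $2^{\alpha\sqrt k}$ queries, and that its hypotheses have at most $2^{\alpha\sqrt k}$ terms. Then, for some $k$-term target and some choice of counterexamples, it succeeds with probability less than $1/2$.

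We build a function $g$ that has no small DNF, although at any given point it almost always agrees with a random $k$-term DNF.

**Proof.** Let $m=\lfloor\beta\sqrt k\rfloor$ for a small constant $\beta>0$, and let $d=\lfloor m/10\rfloor$. By the Gilbert–Varshamov bound, there are linear forms $\lambda_1,\dots,\lambda_m$ on $\mathbb F_2^d$ such that every nonzero vector makes at least $m/4$ of them nonzero. Fix a circuit of $O(m^2)$ binary XOR gates that computes them.

Write $|a|$ for the Hamming weight of $a\in\{0,1\}^m$. Symmetric functions have linear-size circuits, so we can also fix circuits of $O(m)$ binary gates that test $|a|\le1$ and $|a|\ge m/2$.

The variables are as follows.

- There is one variable for each wire in two copies of the XOR circuit. Call the inputs of the copies $\sigma$ and $\sigma'$.
- For each $j\le m$ there is a *group*. It consists of a string $a^j\in\{0,1\}^m$, gate values $u^j$ for the test $|a^j|\le1$, and gate values $v^j$ for the test $|a^j|\ge m/2$.

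An assignment is *valid* if both XOR circuits are evaluated correctly and each group $j$ meets the following requirement. If $\lambda_j(\sigma)=\lambda_j(\sigma')$, then $u^j$ is a correct accepting computation on $a^j$. Otherwise $v^j$ is. The other string of gate values is unconstrained.

Validity is a conjunction of $O(m^2)$ constraints on $O(1)$ variables each. So the invalid assignments are described by a DNF with $O(m^2)$ terms. Let $g$ be 0 on valid assignments with $\sigma\ne\sigma'$, and 1 elsewhere.

*A random small DNF is close to $g$ at every point.* Let $f$ be the OR of the invalidity DNF and $m$ independent random terms. Each random term picks one uniform position in every $a^j$ and requires all the chosen bits to be 0. For small $\beta$, the formula $f$ has at most $k$ terms and uses at most $k$ variables. Any remaining variables are irrelevant.

At an invalid point, $f=g$. At a valid point with $\sigma=\sigma'$, each random term holds with probability at least $(1-1/m)^m\ge1/4$. At a valid point with $\sigma\ne\sigma'$, each holds with probability at most $2^{-m/4}$. So for every $x$,
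$$\Pr[f(x)\ne g(x)]\le\max\{(3/4)^m,\ m2^{-m/4}\}\le2^{-m/5}.\tag{4}$$

*Every DNF for $g$ has at least $2^d$ terms.* Define a distribution $\nu$ on valid points of $g^{-1}(1)$. Choose $\sigma=\sigma'$ uniformly. Independently for each group, let $a^j$ be a uniform unit vector, let $u^j$ be the correct computation on it, and let $v^j$ be uniform. It suffices to show that every conjunction $T$ implying $g$ has $\nu(T)\le2^{-d}$.

The XOR wires that $T$ fixes, in either copy, correspond to linear forms on $\mathbb F_2^d$. Let $q$ be their rank. Call group $j$ *pinned* if $T$ fixes a bit of $v^j$ or more than $m/2$ bits of $a^j$. Let $q'$ be the number of pinned groups. Each pinned group agrees with $T$ with probability at most $1/2$, so $\nu(T)\le2^{-q-q'}$.

Suppose that $q+q'<d$ and that some point in the support of $\nu$ satisfies $T$. There is a nonzero $\tau\in\mathbb F_2^d$ on which all the fixed forms vanish, along with $\lambda_j$ for every pinned $j$. Modify the point by replacing $\sigma'$ with $\sigma+\tau$ and updating the wires of that copy. No wire fixed by $T$ changes.

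Each group with $\lambda_j(\tau)=1$ is unpinned. In such a group, set the bits of $a^j$ not fixed by $T$ to 1, and make $v^j$ the correct computation, which accepts. The new point is valid, has $\sigma\ne\sigma'$, and satisfies $T$. This contradicts the assumption that $T$ implies $g$.

*The adversary.* Choose $\alpha$ so that $2^{\alpha\sqrt k}<2^d$. Fix the learner's coins and answer according to $g$, returning the first point where each hypothesis differs from $g$. Such a point always exists.

This run involves fewer than $2^d$ points. By (4), with probability more than $1/2$ the random $f$ agrees with $g$ on all of them. In that case the same run is legal for target $f$, and it never produces "yes". Averaging over the coins gives the required fixed target. ∎

## 8 Conclusions and Open Directions

Grouping examples by conjunction makes a DNF easy to learn, and queries can supply enough of that grouping at cost $2^{\tilde O(\sqrt k)}$. For exact learning with DNF hypotheses, this cost is necessary.

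A factor of $\log^4k$ separates the exponents in Theorems 5 and 7. In particular, we do not know whether $\log^2n$ terms can be learned in polynomial time. Our lower bound also uses adversarial counterexamples, so it leaves open whether a PAC learner with membership queries can output a DNF faster.

## Appendix A: Reducing the number of variables

Following Alman et al. (2025), a *stem* of a term $T$ is a subconjunction of $T$ that omits at most $2k$ literals.

**Proof of Lemma 6.** We maintain a collection of *pieces*, initially empty. A piece consists of:

- a conjunction $S$;
- a set $R$ of variables outside $S$, initially empty;
- a uniformly random assignment $u$ to the remaining, *outer*, variables;
- a copy of the given learner, run on $f$ restricted by $S$ and $u$.

The restricted function is a $k$-term DNF on $R$, and we can answer its membership queries. Let $h_S$ be the pending hypothesis of the copy. Our hypothesis is the OR of $S\wedge h_S$ over all pieces, which is a DNF.

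For a piece and a point $z$ satisfying $S$, let $\Phi(z)$ be the probability that $f=1$ after each outer variable of $z$ is flipped independently with probability $1/(20k)$. Union bounds give three facts.

(i) If $f(z)=0$, then $\Phi(z)\le0.05$.

(ii) If $z$ satisfies a term with at most $2k$ outer variables, then $\Phi(z)\ge0.9$.

(iii) Deleting all terms with more than $k^2$ outer variables changes $\Phi$ by at most $ke^{-k/20}<0.1/n$.

We estimate $\Phi$ to within $0.05/n$ by sampling, with failure probability $e^{-k}$. Each draw of $u$ falsifies all terms with more than $2k$ outer variables, except with probability $k4^{-k}$. Assume for now that none of these failures occurs.

Given a counterexample $z$, consider each piece whose $S$ is satisfied by $z$. Let $z'$ be $z$ with its outer variables set to $u$. The piece *acts* in either of two cases.

1. If $h_S(z)\ne f(z')$, give the restriction of $z$ to $R$ to the copy as a counterexample.
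2. Otherwise, suppose that the estimates of $\Phi(z)$ and $\Phi(z')$ differ by at least $0.7$. Estimate $\Phi$ along a shortest path from $z$ to $z'$, and find a step where the estimate changes by at least $0.7/n$. Add the variable flipped at that step to $R$, redraw $u$, and restart the copy.

In case 2 the true change is at least $0.6/n$. By (iii), the added variable occurs in a term with at most $k^2$ outer variables. Charge it to that term, which loses an outer variable. Each term is charged at most $k^2$ times, so $|R|\le k^3$ always. Hence each piece acts at most $(k^3+1)(t+1)$ times.

Suppose that no piece acts. We claim that $z$ is positive and that no term of $\mathrm{Sat}(z)$ has a stem among the pieces.

- If $z$ were negative, some piece would have $S(z)=1$ and $h_S(z)=f(z')=1$. A term satisfied by $z'$ has at most $2k$ outer variables. By (i) and (ii), case 2 would apply.
- If $z$ is positive and some $S$ is a stem of a term in $\mathrm{Sat}(z)$, then $h_S(z)=f(z')=0$. Again, by (i) and (ii), case 2 would apply.

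When no piece acts, run $4k^2$ sweeps from $z$. For every visited point $y$, create a piece whose $S$ consists of the literals of $y$ on $\mathrm{Sens}(y)$. By Lemma 3, one of these is a stem of a term in $\mathrm{Sat}(z)$, except with probability $e^{-k}$. By the claim, that term had no stem among the pieces before. So this step occurs at most $k$ times, and there are at most $4k^3(n+1)$ pieces.

Every counterexample causes an action or a round of sweeps. The total time is therefore $\mathrm{poly}(n,k,t)$, which is $2^{o(k)}$ because $n\le2^{k^{2/3}}$. Each estimate, draw, round of sweeps and run of a copy fails with probability at most $2^{-k/2}$, conditionally on the past. A union bound completes the proof. ∎
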